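# Stochastic Equicontinuity for Threshold Mixingale Classes: A Sharp Trade-off between Dependence, Dimension and Logarithmic Tails

Claude

*Autonomous unpublished manuscript*

#### Abstract

Hansen (1996) proved stochastic equicontinuity for Lipschitz classes of mixingales and left aside threshold models. This paper determines how far his theorem extends to them. We consider adapted arrays indexed by the half-spaces of $R^a$, $a\ge2$. The weights are nonnegative with bounded conditional moments, and the regressor densities are at most a multiple of $(1+|z|)^{-a}\log^{-1-\kappa}(2+|z|)$. Then $L^q$ mixingale numbers of order $m^{-B}$, with Hansen's norms $\|f\|_s^\gamma$, guarantee stochastic equicontinuity if and only if
$$2B>1-\gamma/s+\max\{a/q,\,1/\kappa\}.$$
If the logarithmic factor is removed from the density bound, no rate of decay suffices.

## 1 Introduction

Tests and estimators for threshold models lead to empirical processes indexed by the functions $w1\{u\cdot z\le c\}$. These processes are well understood when the data are mixing. Arcones and Yu (1994) and Doukhan, Massart and Rio (1995) treat absolutely regular sequences. Andrews and Pollard (1994) and Scholze and Steland (2024) treat strong mixing arrays.

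Several alternatives to mixing also admit discontinuous functions. Hagemann (2014) assumes geometric coupling bounds for the functions and their brackets. Phandoidaen and Richter (2021) combine functional dependence with smooth conditional moments. Dedecker and Prieur (2007) study orthants, using coefficients built from conditional distribution functions.

Hansen (1996) introduced mixingale classes, which restrict only the conditional means of the functions under study and of their two-term combinations. His theorem requires Lipschitz continuity in the parameter, and he closes by observing that this excludes threshold models. The results above do not tell us whether his dependence condition is adequate for such models.

This paper finds the critical rate of decay for the mixingale numbers. Hansen's theorem suggests that the rate will involve the ratio $a/q$ of dimension to moments, and it does. There is also a second obstruction. With two or more threshold variables, the rate depends on the tail of $\log|z|$, even when the functions are bounded indicators. It becomes infinite as that tail gets heavier.

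The reason is geometric. Spread a mass $t$ symmetrically along a line through the origin, over a range of $\log|z|$ of length $L$. Rotating the line changes the probability of a typical half-space by only about $t/L$. The data can therefore remember the line for a long time while this memory is almost invisible to the mixingale inequalities. This is a form of the instability of the Cramér–Wold theorem found by Zaitsev (1998). We compute what the instability costs, and prove a matching upper bound for unbounded heterogeneous arrays. To our knowledge, neither bound was previously known.

Section 2 states the assumptions and the main results. Section 3 applies them to summable mixingale numbers and to martingale difference scores. Section 4 concludes. The proofs are in the Appendix.

## 2 Main Theory

### 2.1 Function Class and Stochastic Equicontinuity

Let $X_{ni}=(w_{ni},z_{ni})\in R\times R^a$, $1\le i\le n$, be a triangular array. For each $n$ let $\{\mathcal F_{ni}:-\infty<i\le n\}$ be a filtration. We assume throughout that $X_{ni}$ is $\mathcal F_{ni}$ measurable.

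Let $\mathcal H$ be the collection of sets
$$H(u,c)=\{z:u\cdot z\le c\},\qquad |u|=1,\quad -\infty\le c\le\infty .$$
It includes $\emptyset$ and $R^a$. The function class is $F=\{f_H:H\in\mathcal H\}$, where $f_H(w,z)=w1_H(z)$. Set
$$\nu_nf=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_{ni})-Ef(X_{ni})\big),\qquad \rho(f)=\limsup_{n\to\infty}\Big(\frac1n\sum_{i=1}^n\|f(X_{ni})\|_2^2\Big)^{1/2}.$$

**Condition 1** (Stochastic Equicontinuity) *With outer expectation where necessary,*
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ E\sup_{f,f'\in F,\ \rho(f-f')<\delta}|\nu_nf-\nu_nf'|=0 .$$

This is the $L^1$ form of Hansen's Condition 1. Under our moment bounds, a difference that is small in his seminorm is small in $\rho$. Our counterexamples use bounded differences that vanish outside sets of small probability. The results therefore hold for his seminorm as well.

### 2.2 Threshold Mixingale Classes

Fix $2\le q\le s<\infty$, $0\le\gamma\le1$ and $\kappa>0$. Let $P_\kappa$ be the probability measure on $R^a$ with density
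$$p_\kappa(z)\ \propto\ (1+|z|)^{-a}\{\log(2+|z|)\}^{-1-\kappa}.$$
Under $P_\kappa$, the probability that $\log|z|>L$ is of order $L^{-\kappa}$.

**Assumption 1** *There are $C<\infty$ and $r>2$, with $r\ge s$, such that for all $n$ and $i$,*

1. *$z_{ni}$ has a density bounded by $Cp_\kappa$;*
2. *$w_{ni}\ge0$ and $E(w_{ni}^r\mid z_{ni})\le C$.*

A density bounded by $C(1+|z|)^{-a-\epsilon}$ satisfies part 1 for every $\kappa$.

**Assumption 2** *For all $n$, $i$, $m\ge1$, and all $g=f_H-f_{H'}$ with $H,H'\in\mathcal H$,*
$$\big\|E(g(X_{ni})\mid\mathcal F_{n,i-m})-Eg(X_{ni})\big\|_q\le\psi_m\|g(X_{ni})\|_s^\gamma. \tag{1}$$

Hansen states (1) for all $g=a_1f_H+a_2f_{H'}$. When $\gamma=1$ the two forms agree up to a factor of 5. To see this, suppose $\|f_H\|_s\le\|f_{H'}\|_s$ and write $g=(a_1+a_2)f_H+a_2(f_{H'}-f_H)$. The second term has norm at most $2\|a_2w1_{H'\setminus H}\|_s\le2\|g\|_s$, so the first has norm at most $3\|g\|_s$. When $\gamma<1$, allowing arbitrary scalar multiples would force the left side of (1) to vanish. We therefore use differences, which are all that his proof needs.

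### 2.3 Results

Define the critical size
$$B^*=\frac12\Big(1-\frac\gamma s+\max\Big\{\frac aq,\frac1\kappa\Big\}\Big)\quad(a\ge2),\qquad B^*=\frac12\Big(1-\frac\gamma s+\frac1q\Big)\quad(a=1).$$

**Theorem 1** *Under Assumptions 1 and 2, if $\psi_m=O(m^{-B})$ for some $B>B^*$, then Condition 1 holds.*

The exponent cannot be lowered for any value of the parameters.

**Theorem 2** *Take $w\equiv1$.*

(a) *There is an array with marginal distribution $P_\kappa$ which satisfies Assumption 2 with $\psi_m=O(m^{-B^*})$, and for which Condition 1 fails.*

(b) *For each $B<B^*$ there is a stationary ergodic sequence with marginal distribution $P_\kappa$ which satisfies Assumption 2 with $\psi_m=O(m^{-B})$, and for which $\sup_{f\in F}|\nu_nf|$ is not bounded in probability.*

For $a\ge2$ there is thus a transition at $\kappa=q/a$. Above it, the tails have no effect on the critical size, and the examples can also be built with a normal marginal. Below it, the dimension has no effect, and the critical size grows like $1/(2\kappa)$.

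Without the logarithmic factor in Assumption 1 there is no sufficient rate at all. This remains true if the mixingale inequality holds almost surely.

**Theorem 3** *Let $a\ge2$. Let $\psi_m>0$ be any sequence, and let $0<r_n\to0$. There is a stationary ergodic sequence $z_i$, with marginal $P$ having a density bounded by $C(1+|z|)^{-a}$, such that*
$$\big|E(g(z_i)\mid\mathcal F_{i-m})-Eg(z_i)\big|\le\psi_m\|g(z_i)\|_2\quad\text{a.s.} \tag{2}$$
*for all $m\ge1$ and $g=1_H-1_{H'}$, while along a subsequence*
$$\frac1{r_n}\sup_{H\in\mathcal H}\Big|\frac1n\sum_{i=1}^n1_H(z_i)-P(H)\Big|\to\infty\quad\text{in probability}.$$

Inequality (2) implies Assumption 2 for every $q$, $s$ and $\gamma$. If it held with $\psi_1=0$, the Cramér–Wold theorem would make the sequence independent, and the supremum would be of order $n^{-1/2}$. Arbitrarily small positive mixingale numbers permit arbitrarily slow convergence.

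## 3 Applications

### 3.1 Summable Mixingale Numbers

Hansen assumes $\sum\psi_m<\infty$. The left side of (1) is nonincreasing in $m$, so $\psi_m$ may be taken nonincreasing. Summability then gives $\psi_m=O(1/m)$. Comparing $B^*$ with 1 yields the following.

**Corollary 1** *Let $a\ge2$. If $\max\{a/q,1/\kappa\}<1+\gamma/s$, then Assumptions 1 and 2 with $\sum\psi_m<\infty$ imply Condition 1. If $\max\{a/q,1/\kappa\}>1+\gamma/s$, they do not, even for stationary ergodic data. For $a=1$ the implication always holds.*

For example, with $q=s=2$, $\gamma=1$ and two threshold variables, summability is sufficient when $\kappa>2/3$ and insufficient when $\kappa<2/3$.

### 3.2 Martingale Difference Scores

Under the hypothesis of no threshold effect, the scores $e_{ni}1_H(z_{ni})$ are martingale differences. See Koul and Stute (1999) for the scalar case. For Lipschitz scores, Hansen's Section 3.1 needs no further restriction on dependence. Threshold scores need one on the regressors, and the critical size is again $B^*$.

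**Theorem 4** (a) *Let $(w_{ni},z_{ni})$ satisfy the conditions of Theorem 1. Let $e_{ni}$ be adapted, with $|e_{ni}|\le w_{ni}$ and $E(e_{ni}\mid\mathcal F_{n,i-1},z_{ni})=0$. Then Condition 1 holds for the class $\{e1_H:H\in\mathcal H\}$.*

(b) *The examples of Theorem 2 can be equipped with adapted fair signs $e_i$, each independent of the past and of $z_i$ jointly, so that the stated failures also occur for $\{e1_H:H\in\mathcal H\}$.*

In the stationary example the finite dimensional distributions are asymptotically normal, by the martingale central limit theorem. Yet the supremum of the scores is not bounded in probability.

## 4 Conclusion

Hansen's dependence condition can support an empirical process theory for threshold models. The size it requires is set by the dimension or by the logarithmic tail of the regressors, whichever is more demanding. The results here concern adapted arrays and equicontinuity in $L^1$, and they are sharp on the scale of powers of $m$. They do not settle logarithmic refinements at the critical size, including the case of equality in Corollary 1.

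## 5 Appendix

Write $\beta=\gamma/s$, so that $\beta\le1/q$, and write $\mu g=\int g\,d\mu$. The letter $C$ denotes constants depending only on the fixed parameters and the constants in the assumptions.

When $a=1$, applying the distribution function of $P_\kappa$ to $z_{ni}$ preserves the class and makes Assumption 1 hold for every $\kappa$. In Lemma 2 and the proof of Theorem 1 we may therefore assume, for all $a$, that
$$2B^*=1-\beta+\max\{a/q,1/\kappa\}.$$

The first lemma is a standard ridge representation; compare Barron (1993).

**Lemma 1** *Fix a smooth compactly supported $\phi$ on $R^k$. Let $A:R^a\to R^k$ be affine, with linear part of norm $\|A\|$. There is a signed measure $\lambda$ on $\mathcal H$ such that $\phi(Az)=\int1_H(z)\,d\lambda(H)$ for every $z$, and*
$$|\lambda|(\mathcal H)\le C,\qquad|\lambda|\{H(u,c):|c|\le R\}\le CR\|A\|\quad(R>0).$$
*The constant depends only on $\phi$.*

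**Proof.** Fourier inversion in polar coordinates gives $\phi(y)=\int_{|v|=1}\phi_v(v\cdot y)\,dv$, where
$$\phi_v(t)=\tfrac12(2\pi)^{-k}\int_R|x|^{k-1}\hat\phi(xv)e^{ixt}\,dx .$$
The function $x|x|^{k-1}\hat\phi(xv)$ and its derivative are bounded in $L^1\cap L^2$, uniformly in $v$. Hence $\phi_v'$ is bounded and integrable, uniformly in $v$. Since $\phi_v$ vanishes at infinity,
$$\phi(Az)=-\iint1\{v\cdot Az\le t\}\,\phi_v'(t)\,dt\,dv .$$
Each set $\{z:v\cdot Az\le t\}$ belongs to $\mathcal H$. For fixed $v$, it has $|c|\le R$ only for $t$ in an interval of length at most $2R\|A\|$. $\square$

We next define the sets that serve as brackets. Let $\varpi$ be the finite measure on the line with density $\sum_{l\ge1}l^{-1-\kappa}2^{-l}1\{|y|\le2^{l+1}\}$. For $0<x\le1$, a *band of size $x$* is a set
$$S=\{z:\operatorname{dist}(u\cdot z,I)\le x|z|\},$$
where $|u|=1$ and $I$ is a closed interval with $\varpi(I)\le x$.

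Define the shells $O_1=\{|z|\le2\}$ and $O_l=\{2^{l-1}<|z|\le2^l\}$, $l\ge2$. On $S\cap O_l$ the variable $u\cdot z$ lies in a subinterval of $[-2^l,2^l]$ of length at most $2y_l2^l$, where
$$y_l=x+2^{-l}\big|I\cap[-2^{l+1},2^{l+1}]\big|,\qquad\sum_ll^{-1-\kappa}y_l\le Cx. \tag{3}$$
In particular, $P_\kappa(S)\le Cx$.

Choose an $x$-net of $O(x^{1-a})$ directions. Divide $[-\infty,\infty]$ into $O(1/x)$ intervals $[c_j,c_{j+1}]$ of $\varpi$-measure at most $x$. Given $H=H(v,c)$, choose $u$ in the net with $|u-v|\le x$, and $j$ with $c\in[c_j,c_{j+1}]$. Set $\pi_xH=H(u,c_j)$, and let $S_x(H)$ be the band defined by $u$ and this interval. There are at most $Cx^{-a}$ such half-spaces and bands, and
$$H\,\triangle\,\pi_xH\subset S_x(H). \tag{4}$$

The next lemma is the main step in the upper bound. It converts bounds for individual pairs of half-spaces into uniform bounds.

**Lemma 2** *Let $\mu$ be a random finite nonnegative measure with $E\mu\le CP_\kappa$, and set $\tilde\mu=\mu-E\mu$. Suppose that $\psi\le C$ and*
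$$\|\tilde\mu(1_H-1_{H'})\|_q\le\psi\,P_\kappa(H\triangle H')^\beta\qquad(H,H'\in\mathcal H).$$
*For each $\epsilon>0$ and $0<h\le1/2$ there is a random variable $D$ such that $|\tilde\mu(H)|\le D$ for all $H$, $\mu(S)\le Cx+D$ for all bands $S$ of every size $x$, and*
$$\|D\|_q\le C_\epsilon h^{-\epsilon}\big(h+\psi h^{1-2B^*}\big).$$

**Proof.** Write $\lesssim$ for an inequality that holds up to a factor $C\log^C(2/h)$. We repeatedly use $\|\max_{j\le N}|Y_j|\|_q\le N^{1/q}\max_j\|Y_j\|_q$.

*Step 1: mixtures of distant half-spaces.* Let $R\ge0$ and $h\le t\le1$ satisfy $P_\kappa(|z|\ge R)\le Ct$. Consider at most $C(t/h)^a$ functions
$$g=\int\{1_H-1_H(0)\}\,d\lambda_g(H),$$
where each $\lambda_g$ has total variation at most $C$ and is carried by $\{H(u,c):|c|\ge R\}$. We claim that
$$\big\|\max_g|\tilde\mu g|\big\|_q\lesssim\psi h^\beta(t/h)^{a/q}. \tag{5}$$

Divide these half-spaces into those that contain the origin and those that do not. In the distance $P_\kappa(H\triangle H')$, the first group lies within $Ct$ of $R^a$, and the second within $Ct$ of $\emptyset$.

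For $h\le y\le Ct$, each group has a $y$-net of cardinality $\lesssim(t/y)^a$. This follows from the sampling argument of Dudley (1978). If $M\ge2$ members of one group are $y$-separated, then with positive probability they are distinguished by $k=\lceil C(t/y)\log M\rceil$ independent points from $P_\kappa(\,\cdot\mid|z|\ge R)$. Half-spaces cut out at most $Ck^a$ subsets of $k$ points (Cover, 1965). Thus $M\le Ck^a$, which gives the stated cardinality.

Chain through these nets, with $y=h,2h,4h,\dots$, ending at $R^a$ or $\emptyset$. Since $\beta\le a/q$, the maximum of $|\tilde\mu(1_H-1_H(0))|$ over the $h$-nets has $L^q$ norm
$$\lesssim\sum_y\psi y^\beta(t/y)^{a/q}\lesssim\psi h^\beta(t/h)^{a/q}.$$
Let $H^\circ$ be the first element of the appropriate $h$-net within distance $h$ of $H$. For each $g$, Minkowski's inequality gives
$$\Big\|\int|\tilde\mu(1_H-1_{H^\circ})|\,d|\lambda_g|(H)\Big\|_q\le C\psi h^\beta .$$
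Maximizing over $g$ costs a factor $C(t/h)^{a/q}$, and (5) follows. When $t=1$ we may also add bounded constants to the functions $g$, since $\|\tilde\mu(R^a)\|_q\le\psi$.

*Step 2: slabs within a shell.* Fix smooth functions $\phi_0$ and $\chi$ with values in $[0,1]$. Let $\phi_0$ equal 1 on $[-3,3]$ and vanish outside $[-4,4]$. Let $\chi$ equal 1 on $\{1/2\le|z|\le1\}$ and vanish outside $\{1/4\le|z|\le2\}$. For $l=1$ use instead a $\chi$ which equals 1 on the unit ball and vanishes for $|z|\ge2$.

For dyadic $y\le1$, define the bumps of width $y$ in shell $l$ by
$$b(z)=\phi_0\Big(\frac{u\cdot z-c}{y2^l}\Big)\chi(z/2^l).$$
Here $u$ ranges over a $y$-net of directions, and $c$ over the multiples of $y2^l$ in $[-2^{l+1},2^{l+1}]$. There are at most $Cy^{-a}$ such bumps, and each satisfies $P_\kappa b\le Cyl^{-1-\kappa}$. If $|v|=1$ and $J\subset[-2^l,2^l]$ is an interval of length at most $2y2^l$, one of these bumps dominates the indicator of $\{z\in O_l:v\cdot z\in J\}$.

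Let $L=\lfloor h^{-1/\kappa}\rfloor$. For $l\le L$, let $T_l$ be the maximum of $|\tilde\mu b|$ over bumps in shell $l$ of width at least $hl^\kappa$. There are at most $C(l^{-\kappa}/h)^a$ of them. Lemma 1 applies to each, with $k=a+1$ and $\|A\|\le2/(h2^l)$.

For $l\le8\log_2(1/h)$, (5) with $R=0$ and $t=1$ gives $\|T_l\|_q\lesssim\psi h^{\beta-a/q}$.

For larger $l$ we have $b(0)=0$, so $b=\int\{1_H-1_H(0)\}\,d\lambda$. The part of $\lambda$ on $\{|c|<2^{l/2}\}$ has total variation at most $C2^{-l/2}/h$. Since $\|\mu(R^a)\|_q\le C$, these parts contribute at most $Ch$ to $\sum_l\|T_l\|_q$. To the remaining part apply (5) with $R=2^{l/2}$ and $t=l^{-\kappa}$. Altogether,
$$\sum_{l\le L}\|T_l\|_q\lesssim h+\psi h^{\beta-a/q}\sum_{l\le L}l^{-\kappa a/q}\lesssim h+\psi h^\beta\max\{h^{-a/q},h^{-1/\kappa}\}. \tag{6}$$

The set $\{|z|>2^L\}$ is covered by $2a$ coordinate half-spaces, each of $P_\kappa$-measure at most $Ch$. Hence $T_\infty=\mu(|z|>2^L)$ satisfies $\|T_\infty\|_q\le C(h+\psi h^\beta)$.

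*Step 3: assembly.* Let $S$ be a band of size $x$. For each $l\le L$, dominate the indicator of $S\cap O_l$ by a bump whose width is the least dyadic number that is at least $\min\{1,\max(y_l,hl^\kappa)\}$. By (3),
$$\mu(S)\le Cx+D_0,\qquad D_0=Ch\sum_{l\le L}l^{-1}+\sum_{l\le L}T_l+T_\infty .$$
By (4), $|\tilde\mu(H)|\le|\tilde\mu(\pi_hH)|+Ch+D_0$. Take $D=\max_H|\tilde\mu(\pi_hH)|+Ch+D_0$. The bound on $\|D\|_q$ follows from (6), and from (5) with $t=1$. $\square$

The following inequality comes from the method of mixtures of de la Peña, Klass and Lai (2004), applied to an exponential supermartingale of Bercu and Touati (2008).

**Lemma 3** *Let $M_g=\sum_kd_{k,g}$ be $N$ finite sums of square integrable martingale differences. Set $V_g=\sum_k\{d_{k,g}^2+E(d_{k,g}^2\mid\text{past})\}$ and $V=\max_gV_g$. Then*
$$E\max_g|M_g|\le\{8\log(2N)\,EV\}^{1/2}.$$

**Proof.** The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $E\exp(\theta M_g-\theta^2V_g/2)\le1$ for every real $\theta$. We may assume $y=EV>0$. Integrating over $\theta\sim N(0,1/y)$,
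$$E\Big[\Big(\frac y{y+V_g}\Big)^{1/2}\exp\frac{M_g^2}{2(y+V_g)}\Big]\le1 .$$
By Cauchy–Schwarz, $E\exp\{M_g^2/(4(y+V))\}\le2$. Jensen's inequality gives $E\max_gM_g^2/(y+V)\le4\log(2N)$. A second use of Cauchy–Schwarz completes the proof. $\square$

#### Proof of Theorem 1.

Drop the subscript $n$ and write $E_j=E(\cdot\mid\mathcal F_j)$. Apply Lemma 2 to a regular version of $\mu(\cdot)=E_{i-m}(w_i1\{z_i\in\cdot\})$, with $\psi=Cm^{-B}$ and $h=\frac12m^{-B/(2B^*)}$. Its hypotheses follow from Assumptions 1 and 2. Since $B>B^*$, we obtain $\eta\in(0,1/2]$ and variables $D_{im}$ such that
$$\|D_{im}\|_2\le Cm^{-1/2-\eta},\qquad|E_{i-m}f_H(X_i)-Ef_H(X_i)|\le D_{im},\qquad E_{i-m}(w_i1_S(z_i))\le Cx+D_{im} \tag{7}$$
for all $H$ and all bands $S$ of size $x$.

*Short lags.* Take $N$ adapted square integrable sequences $\xi_i=\xi_i(g)$. Applying Lemma 3 on each residue class modulo $\ell$ gives
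$$E\max_g\Big|\sum_i(\xi_i-E_{i-\ell}\xi_i)\Big|\le C\ell\{nU_\ell\log2N\}^{1/2},\qquad U_\ell=E\max_g\frac1n\sum_i(\xi_i^2+E_{i-\ell}\xi_i^2). \tag{8}$$

*Long lags.* Now let $\xi_i=w_ig(z_i)$, where each $g$ is either a difference $1_H-1_{H'}$ or the indicator of a band of size at most $1/n$. By (7), $|E_{i-m}\xi_i-E\xi_i|\le2D_{im}+C/n$.

We use the decomposition of McLeish (1975), with the lags grouped dyadically. For $m\le n$, set
$$Y_k=\sum_{(k-1)m<i\le\min(km,n)}(E_{i-m}-E_{i-2m})\xi_i .$$
Then $Y_k$ is $\mathcal F_{(k-1)m}$ measurable, $E_{(k-3)m}Y_k=0$, and $E\max_gY_k^2\le Cm^{1-2\eta}$. Lemma 3, applied to even and to odd $k$, gives
$$E\max_g\Big|\sum_kY_k\Big|\le Cm^{-\eta}\sqrt{n\log2N}.$$
For $\ell\le n$, sum this over $m=\ell,2\ell,4\ell,\dots$ up to $n$. The remainder has lag in $(n,2n]$ and contributes at most $Cn^{1/2-\eta}$. Together with (8),
$$E\max_g|\nu_n(wg)|\le C\sqrt{\log2N}\,\big(\ell\sqrt{U_\ell}+\ell^{-\eta}\big). \tag{9}$$

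*Small functions.* Let $n\ge2$ and $1/(2n)\le x\le1/2$. Suppose in addition that $N\le Cx^{-2a}$, and that each $|g|$ is at most the sum of the indicators of two bands of size at most $2x$.

Put $k=\lceil x^{-1/4}\rceil$ and let $0\le j\le k$. Apply (8), with lag $k$, to the variables $E_{i-j}(w_i1_S(z_i))$ for these bands. For these variables $U_k\le C$. By (7),
$$E\max_S\frac1n\sum_iE_{i-j}(w_i1_S(z_i))\le C\Big(x+k^{-1/2}+k\sqrt{\log(2/x)/n}\Big)\le Cx^{1/8}.$$
Use this with $j=0$ and $j=\ell$, together with $w^2\le Mw+M^{2-r}w^r$ for $M=x^{-1/16}$. For $\ell\le k$, the quantity in (9) then satisfies $U_\ell\le Cx^{4\zeta}$, where $\zeta=\min(1,r-2)/64$. Taking $\ell=\lceil x^{-\zeta}\rceil$ yields
$$E\max_g|\nu_n(wg)|\le Cx^{\eta\zeta/2}. \tag{10}$$

*Chaining.* Let $x_n$ be the dyadic number in $(1/(2n),1/n]$. By (4),
$$|\nu_n(f_H-f_{\pi_{x_n}H})|\le|\nu_n(w1_{S_{x_n}(H)})|+Cn^{-1/2}.$$
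Apply (10) to these bands, and to the links $1_{\pi_xH}-1_{\pi_{2x}H}$ for dyadic $x\ge x_n$. For each fixed dyadic $x_0\le1/2$, summation gives
$$\limsup_nE\sup_H|\nu_n(f_H-f_{\pi_{x_0}H})|\le Cx_0^{\eta\zeta/2}. \tag{11}$$

We finish with the comparison of pairs of Andrews and Pollard (1994). Partition $\mathcal H$ into finitely many cells according to the value of $\pi_{x_0}$. For each pair of cells that contains a pair with $\rho(f_H-f_{H'})<\delta$, fix one such pair. By (9) with $N=1$, each fixed pair satisfies
$$\limsup_nE|\nu_n(f_H-f_{H'})|\le C\inf_{\ell\ge1}(\ell\delta+\ell^{-\eta}),$$
which tends to zero with $\delta$. The increment of any other pair from the same cells differs from that of the fixed pair by at most four times the supremum in (11). Let $\delta\to0$ and then $x_0\to0$. $\square$

The lower bounds require conditional distributions which put mass of order $t$ on a random hyperplane, but which barely change the probability of any given half-space.

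**Lemma 4** *Let $P=P_\kappa$. For all small $t>0$ there are half-spaces $H_v$ and probability measures $\mu_v$, $|v|\le1$, which are measurable functions of $v$ and of a random element $\Xi$, with the following properties.*

(i) *For each $v$, $E\mu_v=P$. For $g=1_H-1_{H'}$, $\|\mu_vg-Pg\|_q\le Ct^{2B^*}(P|g|)^\beta$.*

(ii) *$\mu_v$ is the sum of a nonnegative measure bounded by $2P$ and a singular part carried by $\partial H_v$. The singular mass is at most $Ct$. On an event of probability at least $1/C$, it is at least $t/C$ for all $v$.*

(iii) *Almost every point $z$ of the singular part of $\mu_v$ has a sign $\sigma$ such that, for $v'\ne v$, $z\in H_{v'}$ if and only if $\sigma(v'-v)>0$.*

(iv) *The set $W_\tau=\bigcup_{|v|,|v'|\le\tau}H_v\triangle H_{v'}$ satisfies $P(W_\tau)\to0$ as $\tau\to0$.*

**Proof.** *The tail case: $a\ge2$ and $2B^*=1-\beta+1/\kappa$.*

Put $L=t^{-1/\kappa}$. Let $L^{-1}\log R$ have a fixed smooth distribution function $\Phi$, concentrated on $[1,2]$, and let $\sigma$ be an independent fair sign. For a unit vector $\omega$, let $Q_\omega$ be the law of $\sigma R\omega$. Let $Q=EQ_\omega$ for uniform $\omega$. The density of $Q$ is supported on $\{e^L\le|z|\le e^{2L}\}$, where it is at most $CL^{-1}|z|^{-a}$. Hence $\epsilon_0tQ\le P$ for a fixed $\epsilon_0>0$.

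Let $\Xi=(u_1,u_2)$ be a uniformly distributed orthonormal pair, and set
$$\omega_v=u_1\cos v+u_2\sin v,\qquad H_v=H(u_2\cos v-u_1\sin v,\,0),\qquad\mu_v=P+\epsilon_0t(Q_{\omega_v}-Q).$$
The point $\sigma R\omega_v$ lies in $H_{v'}$ exactly when $\sigma\sin(v-v')\le0$. This gives (iii). Properties (ii) and (iv), and $E\mu_v=P$, are immediate. Since $\beta\le1/q$, the inequality in (i) will follow from
$$E|Q_\omega g-Qg|^q\le CL^{-q}\min\{1,P|g|/t\} \tag{12}$$
for uniform $\omega$.

Let $\Gamma$ be the distribution function of $\sigma R$, and put $Z_u=-\log|u\cdot\omega|$. By symmetry, $Q_\omega H(u,c)=\Gamma(c/|u\cdot\omega|)=\Gamma(c)+A(u,c)$, where
$$A(u,c)=\frac{\operatorname{sgn}c}2\Big\{\Phi\Big(\frac{\log|c|+Z_u}L\Big)-\Phi\Big(\frac{\log|c|}L\Big)\Big\}. \tag{13}$$
Here $A=0$ if $c=0$ or $|c|\ge e^{2L}$. Also $Q_\omega H-QH=A-EA$.

We have $\Pr(|u\cdot\omega|\le y)\le Cy$, so $Z_u$ has all moments. As $|A|\le CZ_u/L$, the left side of (12) is at most $CL^{-q}$. It remains to prove
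$$E|A(u,c)-A(u',c')|^q\le CL^{-q}P|g|/t,\qquad g=1_{H(u,c)}-1_{H(u',c')}. \tag{14}$$
By rotation invariance, $P(H(u,c)\triangle H(u,c'))=|Pg|\le P|g|$. Hence $P(H(u,c')\triangle H(u',c'))\le2P|g|$, and we may change one argument at a time.

Suppose first that $c=c'$. We may assume $|c|<e^{2L}$. Put $d=|u-u'|$. For any radius $\varrho\ge2e^{2L}$,
$$E[\omega1\{\varrho\,u\cdot\omega\le c\}]=-k_\varrho u,\qquad k_\varrho\ge E[\omega^{(1)}1\{\omega^{(1)}>1/2\}]>0,$$
where $\omega^{(1)}$ is the first coordinate and $k_\varrho$ does not depend on $u$. So the two half-spaces differ on a fraction at least $d/C$ of the sphere of radius $\varrho$. These spheres carry $P$-mass at least $t/C$, whence $P|g|\ge td/C$. On the other hand,
$$|Z_u-Z_{u'}|\le\log\Big(1+\frac d{|u\cdot\omega|}\Big)+\log\Big(1+\frac d{|u'\cdot\omega|}\Big).$$
Each term has $q$th moment at most $Cd\int_0^\infty y^{q-1}(e^y-1)^{-1}dy\le Cd$. Since $\Phi$ is Lipschitz, (14) follows.

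Suppose next that $u=u'$. Split the interval between $c$ and $c'$ at $0$, $\pm e^{L/2}$ and $\pm e^{2L}$. By symmetry it suffices to treat $c<c'$ both in $[e^{L/2},e^{2L}]$ or both in $[0,e^{L/2}]$. Integrating $p_\kappa$ over a disc of radius $1+y$ in the hyperplane $u\cdot z=y$ shows that, under $P$, the density of $u\cdot z$ at $y\in[0,e^{2L}]$ is at least $t/\{CL(1+y)\}$.

In the first range, put $\theta=L^{-1}\log(c'/c)\le2$. Then $P|g|\ge t\theta/C$. Boundedness of $\Phi''$ gives $|A(u,c)-A(u,c')|\le C\theta Z_u/L$, and (14) follows.

In the second range, $A(u,c')-A(u,c)=Q_\omega(c<u\cdot z\le c')$. This lies in $[0,1]$. Its mean is at most $Ce^{-L}(c'-c)$, because $R\ge e^L$ and $u\cdot\omega$ has a bounded density near zero. Also $P|g|\ge te^{-L/2}(c'-c)/(CL)$. The left side of (14) is thus at most $CLe^{-L/2}P|g|/t$, which is enough.

*The dimension case: $2B^*=1-\beta+a/q$.*

Here we use only that $P$ has a density bounded away from zero on the unit ball. Let $0\le\chi\le1$ be smooth, supported in that ball, and equal to 1 for $|z|\le3/4$. Let $K$ be a bounded signed kernel on $[-1,1]$ with integral 1 and vanishing moments of orders $1,\dots,a$. Put $K_t=t^{-1}K(\cdot/t)$. Define signed measures $\Lambda_{u,c}$ by
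$$\mathcal R_ug(c)=\int_{u\cdot z=c}\chi g,\qquad\Lambda_{u,c}\,g=t\{\mathcal R_ug(c)-(K_t*\mathcal R_ug)(c)\},$$
where the first integral is with respect to surface measure (a unit point mass if $a=1$).

Let $\Xi=(u,c)$ be uniform on the product of the unit sphere and $[-3,3]$. Write $\Lambda=\Lambda_{u,c+v/4}$, and set
$$H_v=H(u,c+v/4),\qquad\mu_vg=Pg+\epsilon_0\Big\{\Lambda g-(\Lambda1)\frac{\int\chi g}{\int\chi}\Big\}.$$
The absolutely continuous part of $\Lambda$ has a bounded density supported in the unit ball, and $\Lambda$ has total variation at most $Ct$. For a small fixed $\epsilon_0$, $\mu_v$ is therefore a probability measure. Property (ii) holds with the event $\{|c|\le1/4\}$, (iii) holds with $\sigma=1$, and (iv) is clear. Since $\Lambda_{u,y}$ vanishes for $|y|>2$ and integrates to zero over $y$, we have $E\mu_v=P$.

Let $g=1_H-1_{H'}$. Plancherel's theorem in $c$ and polar coordinates give
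$$E(\Lambda g)^2\le Ct^2\int|\widehat{\chi g}(\xi)|^2\,|1-\hat K(t|\xi|)|^2\,|\xi|^{1-a}\,d\xi .$$
As $|1-\hat K(x)|\le C\min(1,|x|^{a+1})$, the right side is at most
$$Ct^{a+1}\int|\widehat{\chi g}|^2\min(1,t|\xi|)^2\,d\xi\le Ct^{a+1}\sup_{|y|\le t}\int|(\chi g)(z+y)-(\chi g)(z)|^2\,dz\le Ct^{a+1}\min(t,P|g|).$$
Together with $|\Lambda g|\le Ct$, this yields
$$\|\Lambda g\|_q\le Ct^{1+a/q}\min(1,P|g|/t)^{1/q}\le Ct^{1+a/q-\beta}(P|g|)^\beta .$$
The first inequality with $g=1$ shows that the correction term in $\mu_vg$ has norm at most $Ct^{1+a/q}P|g|$. This proves (i). $\square$

#### Proof of Theorems 2 and 4(b).

We first construct a block of $n$ observations. The scores are handled by a binary search, the classical obstruction to learning thresholds sequentially (Littlestone, 1988; Rakhlin, Sridharan and Tewari, 2015).

Take the family of Lemma 4, and choose $0<\tau\le1$ with $E\,P(W_\tau)\le n^{-2}$. At the first date of the block, draw $\Xi$ and an independent fair coin $J\in\{0,1\}$, and set $v_1=0$. At date $i$, draw $z_i$ from $\mu_{v_i}$. Call it a *hit* if it comes from the singular part. Let $\sigma_i$ be the sign in (iii) for a hit, and 1 otherwise. Draw a fresh fair sign $e_i$, and set
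$$v_{i+1}=v_i+J\tau2^{-i}e_i\sigma_i .$$
The filtration records all draws made so far.

The products $e_i\sigma_i$ are independent fair signs, independent of $(\Xi,J)$. So $v_i$ is independent of $\Xi$. By (i) and the conditional Jensen inequality, $z_i$ has law $P$, and for $g=1_H-1_{H'}$,
$$\|E_{i-m}g(z_i)-Pg\|_q\le Ct^{2B^*}\|g(z_i)\|_s^\gamma\,1\{m<n\}. \tag{15}$$

Let $n\to\infty$ with $nt\to\infty$. With probability tending to one, $P(W_\tau)\le1/n$ and only hits fall in $W_\tau$. We work on this event. By (ii), the number $N$ of hits is at least $nt/C$ with probability bounded away from zero, conditionally on either value of $J$.

If $J=0$, every hit lies in $H_0$ and in exactly one of $H_\tau$ and $H_{-\tau}$. For one choice of sign, therefore,
$$\sum_i(1_{H_0}-1_{H_{\pm\tau}})(z_i)\ge N/2 .$$
Centering changes this sum by at most $nP(W_\tau)\le1$.

If $J=1$, then $v_{n+1}-v_i$ has the sign of $e_i\sigma_i$. A hit therefore lies in $H_{v_{n+1}}$ exactly when $e_i=1$. It lies in $H_\tau$ exactly when $\sigma_i=1$. Hence
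$$\sum_ie_i(1_{H_{v_{n+1}}}-1_{H_\tau})(z_i)=\frac N2-\frac12\sum_{\text{hits}}e_i\sigma_i .$$
The last sum is a martingale with variance at most $Cnt$.

Thus, for each of the two classes, with probability bounded away from zero there are $H,H'$ with $P(H\triangle H')\le1/n$ between which the empirical process has an increment of at least $\sqrt n\,t/C$.

For the arrays, let row $n$ be one block with $t=n^{-1/2}$. Use independent observations in the finitely many rows where $t$ is too large for Lemma 4. By (15), Assumption 2 holds with $\psi_m=Cm^{-B^*}$. The increments just found are at least $1/C$, so Condition 1 fails for both classes.

For the stationary sequences we may assume $B>0$. Choose distinct large primes $n_k\ge2^{k^2}$, and put $t_k=n_k^{-B/(2B^*)}$. At level $k$, concatenate independent blocks with parameters $(n_k,t_k)$ over all integer dates, with a uniformly random phase. Make the levels independent. At each date independently, select level $k$ with probability $2^{-k}$ and report its value of $(e_i,z_i)$. Let $\mathcal F_i$ contain the phases and all draws through date $i$.

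The result is a factor of the product of an independent sequence and the rotation on $\prod_kZ/n_kZ$. It is therefore stationary and ergodic, and its marginal is $P$. By (15), Assumption 2 holds with
$$\psi_m=C\sum_{k:\,n_k>m}2^{-k}n_k^{-B}\le Cm^{-B}.$$

The first $2n_k$ dates contain a complete block of level $k$. Given the phases and selections, observations not taken from this block have law $P$ and are independent of its $\Xi$. They avoid its set $W_\tau$ with probability tending to one. The preceding argument applies to the selected hits of the block. For each class, with probability bounded away from zero, it gives an increment of at least $2^{-k}\sqrt{n_k}\,t_k/C$. This tends to infinity because $B<B^*$. $\square$

#### Proof of Theorem 3.

Write a uniform unit vector as $(\varrho\cos\varphi,\varrho\sin\varphi,\bar\omega)$, where the angle $\varphi$ is uniform and independent of $(\varrho,\bar\omega)$.

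To form a block with parameters $n$ and $L\ge1$, first draw a uniform angle $U$. At each date draw, independently, a fair sign $\sigma_i$, a copy $(\varrho_i,\bar\omega_i)$, a variable $\xi_i$ uniform on $[-1,1]$, and $\log R_i$ uniform on $[0,L]$. Set
$$\varphi_i=U+\sum_{j<i}2^{-j}\sigma_j+2^{-n-1}\xi_i,\qquad\omega_i=(\varrho_i\cos\varphi_i,\varrho_i\sin\varphi_i,\bar\omega_i),\qquad z_i=\sigma_iR_i\omega_i .$$
The marginal $Q$ is rotation invariant, with density at most $C(1+|z|)^{-a}$.

Let $\varphi^*=U+\sum_{j\le n}2^{-j}\sigma_j$. Then $\varphi^*-\varphi_i$ has the sign of $\sigma_i$ and absolute value less than 2. Hence the entire block lies in the half-space
$$H^*=\{z:z^{(2)}\cos\varphi^*-z^{(1)}\sin\varphi^*\le0\}.$$

Given $U$ and the past, $\omega_i$ has density at most $M=\pi2^{n+1}$ relative to the uniform law. The conditional law $\mu$ of $z_i$ therefore satisfies $\mu\le MQ$. The calculation (13), now with $\Phi$ the uniform distribution function on $[0,1]$, gives
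$$|\mu H(u,c)-\Gamma(c)|\le\frac{M\,EZ_u}{2L}.$$
The same bound holds for $Q$. Thus, for $g=1_H-1_{H'}$,
$$|\mu g-Qg|\le CM\min\{L^{-1},Q|g|\}\le CML^{-1/2}(Q|g|)^{1/2}. \tag{16}$$

Choose distinct primes $n_k\ge2^{k^2}$ with $r_{2n_k}\le4^{-k}$. Then choose $L_k$ so large that the coefficient $CML^{-1/2}$ in (16) is at most $2^{-k}\min_{m\le n_k}\psi_m$. Superpose the levels as in the previous proof. The marginal is $P=\sum_k2^{-k}Q_k$, which has the required density bound. Only levels with $n_k>m$ contribute to the left side of (2), and $2^{-k}(Q_k|g|)^{1/2}\le(P|g|)^{1/2}$. Summing over $k$ proves (2).

Take a complete block of level $k$ among the first $2n_k$ dates, with its half-space $H^*$. Note that $P(H^*)=1/2$. The number of observations selected from this block is $2^{-k}n_k(1+o_p(1))$, and each contributes $1/2$ to $\sum_i\{1_{H^*}(z_i)-1/2\}$.

Condition on this block, the phases and the selections. The remaining terms are bounded martingale differences, because their conditional laws are symmetric and absolutely continuous. Their sum is $O_p(\sqrt{n_k})$. With probability tending to one, the supremum in the theorem at $n=2n_k$ is therefore at least $2^{-k}/5$. Since $r_{2n_k}\le4^{-k}$, the result follows. $\square$

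#### Proof of Theorem 4(a).

The weight $w'=2w+e$ lies between $w$ and $3w$. It satisfies Assumption 1, and it satisfies Assumption 2 with mixingale numbers $2\psi_m$. So (11) holds for both $w$ and $w'$, and hence for $e=w'-2w$. For a fixed pair $f,f'$ of scores, orthogonality of martingale differences gives $\limsup_nE|\nu_n(f-f')|\le\rho(f-f')$. The comparison of pairs following (11) completes the proof. $\square$

## References

[1] Andrews, D.W.K. and D. Pollard (1994) An introduction to functional central limit theorems for dependent stochastic processes. *International Statistical Review* 62, 119–132.

[2] Arcones, M.A. and B. Yu (1994) Central limit theorems for empirical and U-processes of stationary mixing sequences. *Journal of Theoretical Probability* 7, 47–71.

[3] Barron, A.R. (1993) Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, 930–945.

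[4] Bercu, B. and A. Touati (2008) Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18, 1848–1869.

[5] Cover, T.M. (1965) Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* 14, 326–334.

[6] Dedecker, J. and C. Prieur (2007) An empirical central limit theorem for dependent sequences. *Stochastic Processes and their Applications* 117, 121–142.

[7] de la Peña, V.H., M.J. Klass and T.L. Lai (2004) Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32, 1902–1933.

[8] Doukhan, P., P. Massart and E. Rio (1995) Invariance principles for absolutely regular empirical processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 31, 393–427.

[9] Dudley, R.M. (1978) Central limit theorems for empirical measures. *Annals of Probability* 6, 899–929.

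[10] Hagemann, A. (2014) Stochastic equicontinuity in nonlinear time series models. *Econometrics Journal* 17, 188–196.

[11] Hansen, B.E. (1996) Stochastic equicontinuity for unbounded dependent heterogeneous arrays. *Econometric Theory* 12, 347–359.

[12] Koul, H.L. and W. Stute (1999) Nonparametric model checks for time series. *Annals of Statistics* 27, 204–236.

[13] Littlestone, N. (1988) Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2, 285–318.

[14] McLeish, D.L. (1975) A maximal inequality and dependent strong laws. *Annals of Probability* 3, 829–839.

[15] Phandoidaen, N. and S. Richter (2021) Empirical process theory for nonsmooth functions under functional dependence. arXiv:2108.08512.

[16] Rakhlin, A., K. Sridharan and A. Tewari (2015) Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* 161, 111–153.

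[17] Scholze, F.A. and A. Steland (2024) On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.

[18] Zaitsev, A.Yu. (1998) Instability of the inversion of the Radon transform. *Journal of Mathematical Sciences* 88.
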